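\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\logit}{logit}

\title{Finite population bounds and uniform approximation\\ of rejective sampling inclusion probabilities of all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boistard, Lopuha\"a and Ruiz-Gazen expanded the rejective sampling inclusion probabilities of a fixed order $k$ in terms of the first order probabilities $\pi_i$, as $D=\sum_i\pi_i(1-\pi_i)$ tends to infinity. We replace their expansion by two-sided inequalities with explicit constants, valid for every design and every order up to the sample size. We also give an approximation, built from the $\pi_i$ alone, with a relative error bound that is uniform over all sets of units and of sharp order. For units with $\pi_i$ bounded away from one, the known expansion is accurate exactly when $k=o(D^{1/2})$, whereas the new approximation reaches $k=o(D^2)$, provided that the rest of the sample does not degenerate. As an application, a H\'ajek-type variance estimator has relative bias at most $2/D$ in every population.
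\end{abstract}

\tableofcontents

\section{Introduction}

Rejective sampling is Poisson sampling conditioned on a fixed sample size $n$. Among the designs of size $n$ with given first order inclusion probabilities $\pi_1,\dots,\pi_N$, it has the largest entropy. Its joint inclusion probabilities can be computed recursively \citep{CDL}, but the recursions do not show how these probabilities depend on the $\pi_i$, which is what the analysis of estimators requires.

This dependence has mostly been described asymptotically. Let $d$ be the variance of the size of the underlying Poisson sample. \citet{H64,H81} found the term of order $d^{-1}$ in the second order inclusion probabilities. \citet{BLR} did so for every fixed order $k$ and showed that the remainder is $O(d^{-2})$. Under a stability condition that forces $d$ to be of order $N$, \citet{AGL} obtained local limit expansions of any length and bounds on correlations of any fixed order. These results give no numerical guarantee for a given population, and they do not allow $k$ to grow.

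Some inequalities that hold in every population have appeared more recently. \citet{RS} compare the $\pi_i$ with the Poisson parameters and bound matrices of inclusion probabilities in the semi-definite order. \citet{CC}, settling a conjecture of \citet{AHM}, prove that the covariance matrix of the inclusion indicators dominates H\'ajek's approximation to it. These matrix inequalities do not give the relative error of H\'ajek's formula for an individual covariance, or of its analogue at higher orders.

In this article we remove both restrictions from the theorem of \citet{BLR}. Write $D=\sum_i\pi_i(1-\pi_i)$. We prove that for every rejective design and any $k$ distinct units, $2\le k\le n$,
\[
\pi_{i_1,\dots,i_k}=\pi_{i_1}\cdots\pi_{i_k}
\exp\Big\{-\frac1{D+\theta}\sum_{a<b}(1-\pi_{i_a})(1-\pi_{i_b})\Big\},
\qquad |\theta|\le k+1 .
\]
This follows from a finer two-sided bound on conditional inclusion probabilities, both ends of which are attained up to an additive constant. When $k$ is large, the units outside $\{i_1,\dots,i_k\}$ matter through more than $D$. Our second theorem takes them into account. It gives an approximation whose relative error is $O(D^{-2})$ for fixed $k$ and is controlled for all $k\le n$.

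The inequalities are proved without Edgeworth expansions. The main step shows that $D$ determines the defect in the log-concavity of the elementary symmetric polynomials, suitably normalized, to within one unit. This refines two cubic inequalities of \citet{HJ}. One half of the step groups pairs of samples by their intersection and symmetric difference, a classical device that \citet{RS} also apply to rejective sampling. The second theorem starts from the exponential tilting behind conditional saddlepoint approximations \citep{Sk}, which \citet{BC} use for tail bounds under rejective sampling. What we add there is the elimination of the Poisson parameters in favour of the $\pi_i$, with an error bound that is uniform and of sharp order.

Section~\ref{sec:main} contains the notation and the two theorems. Section~\ref{sec:appl} applies them to inclusion probabilities of growing order and to variance estimation. The remaining proofs, and the examples that establish sharpness, are in Section~\ref{sec:proofs}.

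\section{Notations and main results}\label{sec:main}

Let $\U=\{1,\dots,N\}$ and $1\le n\le N-1$. For $z\in[0,1]^N$, let $P_z$ be the Poisson design that puts each unit $l$ in the sample $S$ independently with probability $z_l$, and let $K=|S|$. Fix $p\in(0,1)^N$ with $\sum_lp_l=n$. Units with parameter $0$ or $1$ are deterministic and can be discarded. The rejective design is $P=P_p(\,\cdot\mid K=n)$. Equivalently, a sample $S$ of size $n$ has probability proportional to $\prod_{l\in S}w_l$, with weights $w_l=p_l/(1-p_l)$. Rescaling the weights does not change the design, so any positive weights define a rejective design.

For $A\subset\U$ let $\pi_A=P(A\subset S)$. We write $\pi_i$ and $\pi_{ij}$ for orders one and two, $\bpi=(\pi_1,\dots,\pi_N)$, and
\[
q_i=1-\pi_i,\qquad v_i=\pi_iq_i,\qquad D=\sum_{l\in\U}v_l,\qquad d=\sum_{l\in\U}p_l(1-p_l).
\]
To a set $A$ we attach the quantities
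\[
s_A=\sum_{i\in A}q_i,\qquad T_A=\sum_{i,j\in A:\,i<j}q_iq_j,\qquad W_A=\sum_{l\notin A}v_l .
\]
Theorem 1 of \citet{BLR} states that, for $|A|=k$ fixed and $d\to\infty$,
\begin{equation}\label{eq:BLR}
\pi_A=\Big(\prod_{i\in A}\pi_i\Big)\big\{1-d^{-1}T_A+O(d^{-2})\big\},
\end{equation}
and that the same holds with $1-p_i$ in place of $q_i$ in $T_A$.

We shall condition on the units of $A$ one at a time. Each conditional design is again rejective, so we need an estimate for pairs that holds for all designs.

\begin{lemma}\label{lem:pair}
For every rejective design and all $i\ne j$, there is a number $D_{ij}>0$ such that
\[
\pi_i\pi_j-\pi_{ij}=\frac{v_iv_j}{D_{ij}},\qquad D-v_i-1\le D_{ij}\le D-v_i-v_j+2 .
\]
\end{lemma}

The proof is in Section~\ref{sec:pair}. Our first theorem shows that the constants $1$ and $2$ do not accumulate under repeated conditioning.

\begin{theorem}\label{thm:bounds}
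Consider any rejective design and any set $A\subset\U$ of size $k$, where $2\le k\le n$.
\begin{itemize}
\item[(i)] Let $j\in A$ and $B=A\setminus\{j\}$. There is a number $\Lambda>0$ such that
\begin{equation}\label{eq:step}
\pi_A=\pi_B\,\pi_j\Big(1+\frac{q_js_B}{\Lambda}\Big)^{-1},
\qquad W_B-s_B-1\le\Lambda\le W_B+2 .
\end{equation}
\item[(ii)] There is a number $\theta>-D$ such that
\begin{equation}\label{eq:exp}
\pi_A=\Big(\prod_{i\in A}\pi_i\Big)\exp\Big(-\frac{T_A}{D+\theta}\Big),
\qquad -\min(k,2s_A+1)\le\theta\le\min(k+1,s_A+2).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Label the units so that $B=\{1,\dots,b\}$, with $b=k-1$, and write $s=s_B$. For $0\le t\le b$, a superscript $(t)$ refers to the design conditioned on $\{1,\dots,t\}\subset S$. On $\{t+1,\dots,N\}$ this is a rejective design of size $n-t$, and $1\le n-t\le N-t-1$. Put
\[
\sigma_t=\sum_{l\notin B}\big(\pi_l-\pi_l^{(t)}\big),\qquad
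W_t=\sum_{l\notin B}v_l^{(t)},\qquad
o_t=\pi_j^{(t)}/q_j^{(t)},
\]
and $h_t=\sigma_{t+1}-\sigma_t$ for $t<b$. Then $\sigma_0=0$ and, the sample size being fixed, $\sigma_b=s$.

Fix $t<b$ and let $i=t+1$. By Lemma~\ref{lem:pair}, for $l>i$,
\begin{equation}\label{eq:loss}
\pi_l^{(t)}-\pi_l^{(t+1)}=q_i^{(t)}f_l,\qquad f_l=v_l^{(t)}/D_{il}^{(t)}>0,
\end{equation}
and $G-1\le D_{il}^{(t)}\le G+2$, where $G=\sum_{l>i}v_l^{(t)}$. The left sides of \eqref{eq:loss} add up to $q_i^{(t)}$, so $\sum_{l>i}f_l=1$. Let $F=\sum_{l\notin B}f_l\in(0,1]$. Then $h_t=q_i^{(t)}F\in(0,1)$. Since $G-W_t=\sum_{i<l\le b}f_lD_{il}^{(t)}$, we have
\[
(1-F)(G-1)\le G-W_t\le(1-F)(G+2).
\]
Rearranging these two inequalities gives
\[
W_t-1\le F(G-1)\le FD_{ij}^{(t)}\le F(G+2)\le W_t+2 .
\]
Write $E=FD_{ij}^{(t)}$. For $l=j$, equation \eqref{eq:loss} says that
\[
\pi_j^{(t+1)}=\pi_j^{(t)}\big(1-q_j^{(t)}h_t/E\big),\qquad
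q_j^{(t+1)}=q_j^{(t)}\big(1+\pi_j^{(t)}h_t/E\big).
\]
The number $\Lambda_t=E-q_j^{(t)}h_t$ is positive because $\pi_j^{(t+1)}>0$, and we obtain
\begin{equation}\label{eq:onestep}
\frac{o_t}{o_{t+1}}=1+\frac{h_t}{\Lambda_t},\qquad W_t-1-h_t\le\Lambda_t\le W_t+2 .
\end{equation}

Define $\Lambda>0$ by $1+s/\Lambda=o_0/o_b=\prod_{t<b}(1+h_t/\Lambda_t)$. Then
\[
\frac{\pi_B\pi_j}{\pi_A}=\frac{\pi_j}{\pi_j^{(b)}}=\pi_j+q_j\frac{o_0}{o_b}=1+\frac{q_js}{\Lambda},
\]
which is the identity in \eqref{eq:step}. For $c>0$, the following products telescope:
\[
\prod_{t<b}\Big(1+\frac{h_t}{c+\sigma_t}\Big)=\prod_{t<b}\Big(1+\frac{h_t}{c+s-\sigma_{t+1}}\Big)=1+\frac sc .
\]
Hence, for any real $c$,
\begin{equation}\label{eq:compare}
\big(\Lambda_t\le c+\sigma_t\text{ for all }t\big)\quad\text{or}\quad
\big(\Lambda_t\le c+s-\sigma_{t+1}\text{ for all }t\big)\quad\Longrightarrow\quad\Lambda\le c ,
\end{equation}
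since either hypothesis forces $c>0$. The implication also holds with all three inequalities reversed, the case $c\le0$ being trivial.

By \eqref{eq:loss}, $\pi_l^{(t)}$ decreases in $t$ for $l\notin B$. As $a\mapsto a(1-a)$ is $1$-Lipschitz on $[0,1]$, it follows that $|W_t-W_B|\le\sigma_t$. Thus \eqref{eq:onestep} yields
\[
W_B-1-\sigma_{t+1}\le\Lambda_t\le W_B+2+\sigma_t,
\]
and part (i) follows from \eqref{eq:compare} and its reverse.

For part (ii), take $A=\{1,\dots,k\}$ and apply (i) to $B=\{1,\dots,m\}$ and $j=m+1$, for $1\le m<k$. Call the resulting numbers $L_m$, and let $a_m=q_{m+1}(q_1+\dots+q_m)$. Then $\sum_ma_m=T_A$ and
\[
\log\frac{\prod_{i\in A}\pi_i}{\pi_A}=\sum_{m=1}^{k-1}\log\Big(1+\frac{a_m}{L_m}\Big)>0,
\]
so the identity in \eqref{eq:exp} defines a number $\theta>-D$. The $m$-th term lies between $a_m/(L_m+a_m)$ and $a_m/L_m$. Moreover,
\begin{align*}
L_m&\ge D-1-\sum_{i\le m}(1-\pi_i^2)\ge D-\min(k,2s_A+1),\\
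L_m+a_m&\le D+2+\sum_{i\le m}q_i^2\le D+\min(k+1,s_A+2).
\end{align*}
This gives both bounds on $\theta$. If $D\le\min(k,2s_A+1)$, the lower one already follows from $\theta>-D$.
\end{proof}

Since $T_A\le k(k-1)/2$, part (ii) implies that, whenever $D\ge2(k+1)$,
\begin{equation}\label{eq:explicit}
\bigg|\frac{\pi_A}{\prod_{i\in A}\pi_i}-1+\frac{T_A}{D}\bigg|
\le\frac{2(k+1)T_A+T_A^2/2}{D^2}\le\frac{k^4}{D^2}.
\end{equation}
If $d\to\infty$, then $D/d\to1$ \citep{H64}, and Lemma~\ref{lem:odds} below gives $d=D+O(1)$ and $p_i=\pi_i+O(1/D)$. So \eqref{eq:explicit} contains both forms of \eqref{eq:BLR}.

In Section~\ref{sec:sharp} we show that, for any prescribed $(\pi_i)_{i\in A}$, each end of the interval in \eqref{eq:step} can be approached to within $5$, with $W_B$ arbitrarily large. We also show that the constant $2$ is optimal, and that the best constant in place of $1$ exceeds $0.52$. We do not determine the latter exactly.

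The position of $\Lambda$ in its interval depends on the units outside $A$. To account for them, fix $A$ with $1\le k=|A|\le n$. For $z\in(0,1)^N$ with $\sum_lz_l=n$, define the vector $\tau(z)$ by
\[
\tau(z)_l=1\quad(l\in A),\qquad \tau(z)_l=\frac{rz_l}{1-z_l+rz_l}\quad(l\notin A),
\]
where $r=r(z)$ is the unique number in $[0,1)$ for which $\sum_l\tau(z)_l=n$. Note that $r=0$ exactly when $k=n$. With the convention $0^0=1$, let
\[
\Phi(z)=\Big(\prod_{i\in A}z_i\Big)\,r^{k-n}\prod_{l\notin A}(1-z_l+rz_l).
\]
Every sample $S\supset A$ of size $n$ satisfies $P_p(S)=\Phi(p)P_{\tau(p)}(S)$. Therefore
\begin{equation}\label{eq:tilt}
\pi_A=\Phi(p)\,\frac{P_{\tau(p)}(K=n)}{P_p(K=n)} .
\end{equation}
The next lemma, proved in Section~\ref{sec:factors}, expresses both factors through $\bpi$. Put
\[
x=\tau(\bpi),\qquad D_A=\sum_{l\notin A}x_l(1-x_l),\qquad
\mathcal E_A=\frac{1+s_A}{D^2}+\frac{s_A}{(D+s_A)(1+D_A)} .
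\]

\begin{lemma}\label{lem:factors}
If $D\ge3$, then, with absolute implied constants,
\begin{align}
\log\frac{\Phi(p)}{\Phi(\bpi)}&=-\frac1D\sum_{l\in\U}\pi_l(x_l-\pi_l)+O\Big(\frac{s_A}{D^2}\Big),\label{eq:factor1}\\
\log\frac{P_{\tau(p)}(K=n)}{P_p(K=n)}&=\frac12\log\frac{1+D}{1+D_A}+O(\mathcal E_A).\label{eq:factor2}
\end{align}
\end{lemma}

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ with the following property. For every rejective design with $D\ge3$ and every $A\subset\U$ with $1\le|A|\le n$, the quantity
\begin{equation}\label{eq:hat}
\widehat\pi_A=\Phi(\bpi)\Big(\frac{1+D}{1+D_A}\Big)^{1/2}\exp\Big\{-\frac1D\sum_{l\in\U}\pi_l(x_l-\pi_l)\Big\}
\end{equation}
satisfies
\[
\Big|\log\frac{\pi_A}{\widehat\pi_A}\Big|\le C\Big\{\frac{1+s_A}{D^2}+\frac{s_A}{(D+s_A)(1+D_A)}\Big\}.
\]
\end{theorem}

\begin{proof}
Insert \eqref{eq:factor1} and \eqref{eq:factor2} into \eqref{eq:tilt}.
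\end{proof}

To compute $\widehat\pi_A$ one needs only the first order inclusion probabilities and the root $r$ of one monotone equation. Since $\|x-\bpi\|_1=2s_A$, we have $|D_A-D|\le2s_A$. For $s_A\le D/4$ the error is therefore $O\{(1+s_A)/D^2\}$, which grows at most linearly in $k$. Section~\ref{sec:sharp} shows that neither term of $\mathcal E_A$ can be reduced in order.

\section{Application: growing orders and variance estimation}\label{sec:appl}

We first determine how large a set each approximation can handle. The relevant measure of size is $s_A$. It is at most $k$, and it is of order $k$ when the $\pi_i$, $i\in A$, stay away from one. The symbol $\sim$ means that the ratio of the two sides tends to one.

\begin{proposition}\label{prop:range}
Consider any sequence of rejective designs with $D\to\infty$, and sets $A$ with $2\le|A|\le n$.
\begin{itemize}
\item[(i)] $\pi_A\sim(1-T_A/D)\prod_{i\in A}\pi_i$ if and only if $s_A=o(D^{1/2})$.
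\item[(ii)] $\pi_A\sim\exp(-T_A/D)\prod_{i\in A}\pi_i$ if $s_A=o(D^{2/3})$.
\item[(iii)] $\pi_A\sim\widehat\pi_A$ if $s_A=o(D^2)$ and $D_A\to\infty$.
\end{itemize}
In (ii) and (iii), $o$ cannot be replaced by $O$, and the condition $D_A\to\infty$ cannot be dropped.
\end{proposition}

\citet{BLR} assume $N=O(d)$ in their applications. Under that assumption $s_A=O(D)$ for all $A$. Theorem~\ref{thm:uniform} then gives every nonzero inclusion probability of the design, up to order $n$, within a bounded factor, and the factor tends to one whenever $D_A\to\infty$.

The case $k=2$ has a consequence for the Horvitz--Thompson estimator $\sum_{i\in S}Y_i/\pi_i$ of a population total. Let $n\ge2$ and $a_{ij}=(Y_i/\pi_i-Y_j/\pi_j)^2$. Its variance and the unbiased Sen--Yates--Grundy variance estimator are
\[
V=\sum_{i<j}(\pi_i\pi_j-\pi_{ij})a_{ij},\qquad
\widehat V=\sum_{i,j\in S:\,i<j}\frac{\pi_i\pi_j-\pi_{ij}}{\pi_{ij}}\,a_{ij}.
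\]
H\'ajek's approximation suggests the substitutes
\[
V_H=\frac1D\sum_{i<j}v_iv_ja_{ij},\qquad
\widehat V_H=\frac1D\sum_{i,j\in S:\,i<j}q_iq_ja_{ij},
\]
which involve no joint probabilities. \citet{MT} compare formulas of this kind by simulation.

\begin{proposition}\label{prop:var}
For every rejective design with $n\ge2$, all real $Y_1,\dots,Y_N$ and every sample,
\[
|\widehat V_H-\widehat V|\le\frac2D\,\widehat V,\qquad
|\E\widehat V_H-V|\le\frac2D\,V,\qquad
V-V_H\le\frac5{4D}\,V .
\]
\end{proposition}

Theorem 1.1 of \citet{CC} is equivalent to $V_H\le V$. The last inequality above bounds the gap in that result. Both propositions are proved in Section~\ref{sec:props}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{sec:pair}

We compare designs that have the same weights and neighbouring sizes. Let $R$ be a set of $M\ge0$ units with positive weights. Let $e_m$ be the $m$-th elementary symmetric polynomial of the weights, with $e_0=1$ and $e_{-1}=e_{M+1}=0$. For $0\le m\le M$, let $\pi_l(m)$ be the inclusion probability of $l$ under the rejective design of size $m$ on $R$, and put
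\[
D_R(m)=\sum_{l\in R}\pi_l(m)\{1-\pi_l(m)\},\qquad
\lambda_R(m)=\frac{e_{m-1}e_{m+1}}{e_m^2-e_{m-1}e_{m+1}} .
\]

\begin{lemma}\label{lem:levels}
Let $0\le m\le M$.
\begin{itemize}
\item[(a)] We have $e_m^2>e_{m-1}e_{m+1}$ and $\lambda_R(m)\le D_R(m)$.
\item[(b)] If $m<M$ and $l\in R$, then $\pi_l(m+1)>\pi_l(m)$ and
\[
\lambda_{R\setminus\{l\}}(m)=\frac{\pi_l(m)\{1-\pi_l(m+1)\}}{\pi_l(m+1)-\pi_l(m)} .
\]
\item[(c)] If $0\le m'\le M$ and $|m'-m|\le1$, then
\[
D_R(m')+\sum_{l\in R}\{\pi_l(m')-\pi_l(m)\}^2\le\lambda_R(m)+1 .
\]
\end{itemize}
\end{lemma}

Parts (a) and (c) together imply
\begin{equation}\label{eq:HJ}
|\lambda_R(m)-\lambda_R(m-1)|\le1,\qquad 1\le m\le M .
\end{equation}
This is a restatement of two cubic inequalities of \citet[Appendix]{HJ}. Here it is recovered in the course of an induction.

\begin{proof}
(a) Let $S,S'$ be independent samples of size $m$ and let $H=|S\setminus S'|$, so that $\E H=D_R(m)$. Expand $e_m^2$ and $e_{m+1}e_{m-1}$ as sums over ordered pairs of subsets, and group the pairs by their intersection and symmetric difference. All pairs in a group have the same weight. If the symmetric difference has $2h$ elements, the group contributes $\binom{2h}{h}$ pairs to the first sum and $\binom{2h}{h+1}=\binom{2h}{h}h/(h+1)$ pairs to the second. By Jensen's inequality,
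\[
\frac{e_{m-1}e_{m+1}}{e_m^2}=\E\frac{H}{H+1}\le\frac{D_R(m)}{D_R(m)+1}<1,
\]
which proves (a).

(b) Let $e_m'$ refer to $R\setminus\{l\}$. Then
\begin{equation}\label{eq:delete}
\pi_l(m)=w_le'_{m-1}/e_m,\qquad 1-\pi_l(m)=e'_m/e_m .
\end{equation}
It follows that
\[
\pi_l(m+1)\{1-\pi_l(m)\}=\frac{w_l(e'_m)^2}{e_me_{m+1}},\qquad
\pi_l(m)\{1-\pi_l(m+1)\}=\frac{w_le'_{m-1}e'_{m+1}}{e_me_{m+1}} .
\]
The difference of the left sides is $\pi_l(m+1)-\pi_l(m)$. So (b) follows from (a) applied to $R\setminus\{l\}$.

(c) If $m\in\{0,M\}$, then $\lambda_R(m)=0$ and the left side equals $|m'-m|$. This covers $M\le1$. We proceed by induction on $M$, and may assume $1\le m\le M-1$. Write $\lambda=\lambda_R(m)>0$, $\rho=\lambda/(\lambda+1)=e_{m-1}e_{m+1}/e_m^2$, and $\bar u=1-u$ for real $u$. Fix $l\in R$ and, within this proof, set
\[
x=\pi_l(m+1),\quad y=\pi_l(m),\quad z=\pi_l(m-1),\quad\delta=x-y>0,\quad\varepsilon=y-z>0 .
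\]
Both $\delta$ and $\varepsilon$ sum to one over $l\in R$. Let $\mu=\lambda_{R\setminus\{l\}}(m)$ and $\nu=\lambda_{R\setminus\{l\}}(m-1)$. From (b), from \eqref{eq:delete}, and from \eqref{eq:HJ} for $R\setminus\{l\}$, which holds by the induction hypothesis, we get
\begin{equation}\label{eq:relations}
\mu=\frac{y\bar x}{\delta},\qquad\nu=\frac{z\bar y}{\varepsilon},\qquad y\bar y=\rho\,x\bar z,\qquad|\mu-\nu|\le1 .
\end{equation}

Since $\nu+1=y\bar z/\varepsilon$, the inequality $\mu\le\nu+1$ reads $\bar x\varepsilon/\bar z\le\delta$. Now $\varepsilon/\bar z=1-\bar y/\bar z=1-\rho x/y$, so that $\bar x(y-\rho x)\le y\delta$. Substituting $y-\rho x=x/(\lambda+1)-\delta$ and using $\bar x+y=1-\delta$, we find
\[
x\bar x\le(\lambda+1)\delta(1-\delta),\qquad\text{hence}\qquad x\bar x+\delta^2\le(\lambda+1)\delta .
\]
Summing over $l$ proves (c) for $m'=m+1$. The relations \eqref{eq:relations} are preserved when $(x,y,z,\delta,\varepsilon,\mu,\nu)$ is replaced by $(\bar z,\bar y,\bar x,\varepsilon,\delta,\nu,\mu)$. Thus also $z\bar z+\varepsilon^2\le(\lambda+1)\varepsilon$, which gives the case $m'=m-1$.

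For $m'=m$, put $a=y\bar y/\delta=\mu+y$ and $b=y\bar y/\varepsilon=\nu+\bar y$. By \eqref{eq:relations},
\[
y\bar y/\lambda=x\bar z-y\bar y=\delta\bar y+\varepsilon y+\delta\varepsilon .
\]
Hence $\lambda=ab/Q$, where $Q=ya+\bar yb+y\bar y$. We have
\[
2Q-a-b=(2y-1)(\mu-\nu)+1-2y\bar y\le2
\]
and
\[
\frac{2y\bar y}{\delta+\varepsilon}-\lambda=\frac{2ab}{a+b}-\frac{ab}{Q}=\frac{ab\,(2Q-a-b)}{(a+b)Q}.
\]
The right side is nonpositive if $2Q\le a+b$. Otherwise it is at most $4ab/(a+b)^2\le1$. In both cases $y\bar y\le(\lambda+1)(\delta+\varepsilon)/2$, and summing over $l$ completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Take $R=\U\setminus\{i,j\}$, $m=n-1\in\{0,\dots,|R|\}$ and $\lambda=\lambda_R(m)$. Let $\alpha,\beta_i,\beta_j,\gamma$ be the probabilities that $S\cap\{i,j\}$ equals $\emptyset,\{i\},\{j\},\{i,j\}$. They are proportional to $e_{m+1}$, $w_ie_m$, $w_je_m$, $w_iw_je_{m-1}$. By Lemma~\ref{lem:levels}(a),
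\[
c:=\pi_i\pi_j-\pi_{ij}=\beta_i\beta_j-\alpha\gamma>0,\qquad\alpha\gamma=\lambda c .
\]
Since $\pi_i\pi_j=\gamma+c$ and $q_iq_j=\alpha+c$, we obtain the identity
\begin{equation}\label{eq:Dij}
D_{ij}=\frac{v_iv_j}{c}=\frac{(\gamma+c)(\alpha+c)}{c}=\lambda+\alpha+\gamma+c .
\end{equation}

The size $Z=|S\cap R|$ equals $m+1$, $m$, $m-1$ with probabilities $\alpha$, $1-\alpha-\gamma$, $\gamma$. Given $Z$, the set $S\cap R$ is a rejective sample from $R$. Thus $\pi_l=\E\pi_l(Z)$ for $l\in R$, and
\[
D_0:=D-v_i-v_j=\E D_R(Z)+\sum_{l\in R}\operatorname{Var}\pi_l(Z).
\]
Bounding each variance by $\E\{\pi_l(Z)-\pi_l(m)\}^2$ and using Lemma~\ref{lem:levels}(c) gives $D_0\le\lambda+1$. In the other direction, Lemma~\ref{lem:levels}(b) shows that
\[
|D_R(Z)-D_R(m)|\le\sum_{l\in R}|\pi_l(Z)-\pi_l(m)|=|Z-m| .
\]
Together with Lemma~\ref{lem:levels}(a), this gives $D_0\ge\lambda-\alpha-\gamma$. By \eqref{eq:Dij},
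\[
D_0-1+\alpha+\gamma+c\le D_{ij}\le D_0+2(\alpha+\gamma)+c .
\]
The upper bound of the lemma follows from $c\le\beta_i\beta_j\le1-\alpha-\gamma$. The lower bound follows from
\[
v_j=(\gamma+\beta_j)(\alpha+\beta_i)=c+\alpha\pi_j+\gamma q_j\le\alpha+\gamma+c .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:factors}}\label{sec:factors}

Throughout this subsection $D\ge3$, $s=s_A$, and all implied constants are absolute. Let $\logit a=\log\{a/(1-a)\}$ and $d(z)=\sum_lz_l(1-z_l)$. We use two elementary facts repeatedly.
\begin{itemize}
\item[(F1)] Changing $\logit a$ by at most $\epsilon$ changes each of $\log a$, $\log(1-a)$ and $\log\{a(1-a)\}$ by at most $\epsilon$.
\item[(F2)] Let $z,z'$ have entries in $(0,1)$ and equal sums. If the numbers $\logit z_l-\logit z'_l$ lie in an interval of length $\epsilon$, then they lie in $[-\epsilon,\epsilon]$, because they cannot all be positive or all be negative.
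\end{itemize}
Lemma~\ref{lem:pair} allows us to recover the Poisson parameters from $\bpi$.

\begin{lemma}\label{lem:odds}
Let $\eta_l=\logit p_l-\logit\pi_l$. For all $i,j$,
\[
|\eta_i-\eta_j|\le\frac2D,\qquad|\eta_i|\le\frac2D,\qquad
\Big|\eta_i-\eta_j+\frac{\pi_i-\pi_j}{D}\Big|\le\frac6{D^2}.
\]
\end{lemma}

\begin{proof}
Let $i\ne j$. In the notation of the preceding proof,
\begin{equation}\label{eq:weights}
\frac{w_i}{w_j}=\frac{\beta_i}{\beta_j}=\frac{\pi_iq_j+c}{q_i\pi_j+c}
=\frac{\pi_iq_j}{q_i\pi_j}\cdot\frac{D_{ij}+q_i\pi_j}{D_{ij}+\pi_iq_j}.
\end{equation}
By the mean value theorem, $\eta_i-\eta_j=(\pi_j-\pi_i)/\xi$ for some $\xi\in[D_{ij},D_{ij}+1]$. Lemma~\ref{lem:pair} gives $D-5/4\le\xi\le D+3$, so $\xi\ge D/2$ and $|\xi-D|\le3$. This proves the first and third inequalities, and (F2) gives the second.
\end{proof}

Next we show that the displacement $\tau(z)-z$ is stable under perturbations of this size.

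\begin{lemma}\label{lem:stable}
Let $z\in(0,1)^N$ satisfy $\sum_lz_l=n$ and $|\logit z_l-\logit\pi_l|\le2/D$ for all $l$. Then
\[
\big\|(\tau(z)-z)-(x-\bpi)\big\|_1=O(s/D).
\]
\end{lemma}

\begin{proof}
By (F1), the coordinates in $A$ contribute $\sum_{i\in A}|z_i-\pi_i|=O(s/D)$. For $l\notin A$ we have $z_l-\tau(z)_l=g(z_l,r')$ and $\pi_l-x_l=g(\pi_l,r)$, where $r'=r(z)$, $r=r(\bpi)$ and
\[
g(a,r)=\frac{a(1-a)(1-r)}{1-a+ra}.
\]
By (F1), the ratio $g(z_l,r')/g(\pi_l,r')$ lies between $e^{-6/D}$ and $e^{6/D}$. Moreover,
\[
\sum_{l\notin A}g(z_l,r')=\sum_{i\in A}(1-z_i)=s+O(s/D).
\]
Hence $\sum_{l\notin A}|g(z_l,r')-g(\pi_l,r')|=O(s/D)$. Since $g$ decreases in its second argument, the differences $g(\pi_l,r')-g(\pi_l,r)$ all have the same sign. Therefore
\[
\sum_{l\notin A}|g(\pi_l,r')-g(\pi_l,r)|=\Big|\sum_{l\notin A}g(\pi_l,r')-s\Big|=O(s/D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{eq:factor1}]
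For $0\le t\le1$ define $z(t)$ by $\logit z_l(t)=\logit\pi_l+t\eta_l+\zeta(t)$, where $\zeta(t)$ is chosen so that $\sum_lz_l(t)=n$. Then $z(0)=\bpi$ and $z(1)=p$. By Lemma~\ref{lem:odds} and (F2), Lemma~\ref{lem:stable} applies to each $z(t)$.

The function $\zeta$ is smooth by the implicit function theorem. If $k<n$, so is $r(z(t))$, and the equation defining $r$ says that the partial derivative in $r$ of the expression for $\log\Phi$ vanishes. If $k=n$, then $r$ is constant. For fixed $r$, the derivative of $\log\Phi$ with respect to $\logit z_l$ is $\tau(z)_l-z_l$, both for $l\in A$ and for $l\notin A$. These derivatives sum to zero, so
\[
\frac{\mathrm d}{\mathrm dt}\log\Phi(z(t))=\sum_l\{\tau(z(t))_l-z_l(t)\}\eta_l
=\sum_l(x_l-\pi_l)\eta_l+O(s/D^2),
\]
by Lemma~\ref{lem:stable} and $|\eta_l|\le2/D$. By Lemma~\ref{lem:odds}, $\eta_l=\eta_1+\pi_1/D-\pi_l/D+O(D^{-2})$. As $\sum_l(x_l-\pi_l)=0$ and $\|x-\bpi\|_1=2s$, integration over $t$ yields \eqref{eq:factor1}.
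\end{proof}

\begin{proof}[Proof of \eqref{eq:factor2}]
For $z\in[0,1]^N$, the third and fourth cumulants of $K$ under $P_z$ are
\[
\kappa_3=\sum_lz_l(1-z_l)(1-2z_l),\qquad\kappa_4=\sum_lz_l(1-z_l)\{1-6z_l(1-z_l)\}.
\]
Both are at most $d(z)$ in absolute value. Suppose that $\sum_lz_l=n$. The local Edgeworth expansion in Lemma 1 of \citet{BLR} states that, as $d(z)\to\infty$ and with no other condition on $N$ or $z$,
\[
P_z(K=n)=\{2\pi d(z)\}^{-1/2}\Big\{1+\frac{\kappa_4}{8d(z)^2}-\frac{5\kappa_3^2}{24d(z)^3}+O\big(d(z)^{-2}\big)\Big\}.
\]
If a sum of independent Bernoulli variables has an integer mean, that mean is its mode \citep{Da}. Chebyshev's inequality therefore gives $P_z(K=n)\ge3/\{4(1+4d(z)^{1/2})\}$ for every value of $d(z)$. Using the expansion when $d(z)$ is large and this bound otherwise, we obtain, for all such $z$,
\begin{equation}\label{eq:llt}
\log P_z(K=n)=-\tfrac12\log\{2\pi(1+d(z))\}+\psi(z)+O\big\{(1+d(z))^{-2}\big\},
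\end{equation}
where
\[
\psi(z)=\frac1{2(1+d(z))}+\frac{\kappa_4}{8(1+d(z))^2}-\frac{5\kappa_3^2}{24(1+d(z))^3}.
\]
On $[0,1]^N$ we have $\psi=O\{(1+d(z))^{-1}\}$ and $\partial\psi/\partial z_l=O\{(1+d(z))^{-2}\}$.

Let $y=\tau(p)$. If $k<n$, then $\logit y_l-\logit x_l=\eta_l+\log\{r(p)/r(\bpi)\}$ for $l\notin A$. By Lemma~\ref{lem:odds}, (F1) and (F2),
\begin{equation}\label{eq:variances}
e^{-2/D}D\le d\le e^{2/D}D,\qquad e^{-2/D}D_A\le d(y)\le e^{2/D}D_A .
\end{equation}
This remains true for $k=n$, when $d(y)=D_A=0$.

Suppose first that $s>D/4$. By \eqref{eq:llt} and \eqref{eq:variances}, the error in \eqref{eq:factor2} is $O\{D^{-1}+(1+D_A)^{-1}\}$. In this range of $s$, that is $O(\mathcal E_A)$.

Now let $s\le D/4$, so that $D_A\ge D/2$. Since $d(\cdot)$ is concave, it is at least $e^{-2/3}D/2$ on the segment from $p$ to $y$. Also $\|y-p\|_1=O(s)$ by Lemma~\ref{lem:stable}. Hence $\psi(y)-\psi(p)=O(s/D^2)$, and \eqref{eq:llt} gives
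\begin{equation}\label{eq:small}
\log\frac{P_y(K=n)}{P_p(K=n)}=-\frac12\log\frac{1+d(y)}{1+d}+O\Big(\frac{1+s}{D^2}\Big).
\end{equation}
Put $u=p-y$ and $u'=\bpi-x$. Then
\[
\{d-d(y)\}-(D-D_A)=\sum_l(u_l-u_l')(1-p_l-y_l)+\sum_lu_l'\{2(\pi_l-p_l)+u_l-u_l'\}.
\]
This is $O(s/D)$, because $\|u-u'\|_1=O(s/D)$, $\|u'\|_1=2s$, $|u_l'|\le1$ and $|\pi_l-p_l|=O(1/D)$. Since $d=D+O(1)$ and $|D-D_A|\le2s$, it follows that
\[
\frac{1+d(y)}{1+d}-\frac{1+D_A}{1+D}=\frac{D-D_A}{1+D}-\frac{d-d(y)}{1+d}=O(s/D^2).
\]
Both ratios on the left are bounded below by an absolute positive constant, so their logarithms differ by $O(s/D^2)$. Together with \eqref{eq:small}, this proves \eqref{eq:factor2}.
\end{proof}

\subsection{Sharpness of the bounds}\label{sec:sharp}

\paragraph{The two ends of the interval in \eqref{eq:step}.}
Every vector in $(0,1)^N$ with integer sum is the vector of first order inclusion probabilities of a rejective design \citep{CDL}. Fix $(\pi_i)_{i\in A}$ and $u>0$, and let the population consist of $A$ and $M$ further units with a common inclusion probability. By \eqref{eq:weights} these units have equal weights. In the notation of the proof of Theorem~\ref{thm:bounds}, we therefore have $0\le\pi_l-\pi_l^{(t)}\le s_B/M$ for $l\notin A$. We let $M\to\infty$ and use
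\[
v_l-v_l^{(t)}=\big(\pi_l-\pi_l^{(t)}\big)\big(1-\pi_l-\pi_l^{(t)}\big).
\]

First give the added units probability $u/M$, where $\sum_{i\in A}\pi_i+u$ is an integer not less than $k$. For these units the second factor tends to $1$, while $v_j-v_j^{(t)}\ge\pi_j-\pi_j^{(t)}-1$. Thus $W_t\le W_B-\sigma_t+1+o(1)$. By \eqref{eq:onestep} and $h_t\le1$, we get $\Lambda_t\le W_B-\sigma_{t+1}+4+o(1)$. Then \eqref{eq:compare} gives
\[
\Lambda\le W_B-s_B+4+o(1).
\]
Next give the added units probability $1-u/M$, where $\sum_{i\in A}\pi_i-u$ is an integer. The second factor now tends to $-1$, while $v_j^{(t)}-v_j\ge\pi_j-\pi_j^{(t)}-1$. Thus $W_t\ge W_B+\sigma_t-1-o(1)$ and $\Lambda_t\ge W_B+\sigma_t-3-o(1)$, whence
\[
\Lambda\ge W_B-3-o(1).
\]
In both families $W_B\to u+v_j$, and $u$ can be taken arbitrarily large.

\paragraph{The constants in \eqref{eq:step}.}
Let $B=\{i\}$ and $R=\U\setminus\{i,j\}$. By \eqref{eq:Dij},
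\[
\Lambda=D_{ij}-q_iq_j=\lambda_R(n-1)+\pi_{ij}.
\]
If $R$ consists of $M$ units of weight one, then $\lambda_R(m)=m(M-m)/(M+1)$. Fix $n\ge2$, let $w_i,w_j\to\infty$, and then let $M\to\infty$. We get $\Lambda\to n$ and $W_B\to n-2$, so the constant $2$ is optimal.

If instead $w_i\to\infty$ and $w_j\to0$, then $W_B-s_B-\Lambda\to D_R(n-1)-\lambda_R(n-1)$. Let $R$ consist of $M=n-1$ units of weight $t/M$ and $M$ units of weight $M/t$. Then $\sum_me_m\xi^{m-M}$ is proportional to $(1+t\xi/M)^M\{1+t/(M\xi)\}^M$, which converges to $\exp\{t(\xi+1/\xi)\}$ uniformly on $|\xi|=1$. Hence $e_{M\pm1}/e_M\to\varrho=I_1(2t)/I_0(2t)$, a ratio of modified Bessel functions. By \eqref{eq:delete}, each light unit is included with probability asymptotic to $t\varrho/M$. By symmetry, each heavy unit is excluded with the same probability. Therefore
\[
D_R(M)-\lambda_R(M)\to2t\varrho-\frac{\varrho^2}{1-\varrho^2}.
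\]
For $t=3/2$ we have $\varrho=0.80998\ldots$, and the limit is $0.522\ldots$.

\paragraph{The error in Theorem~\ref{thm:uniform}.}
For integers $m\ge0$, let $\omega(m)=\log m!-m\log m+m-\frac12\log(1+m)$. With $u=1/(m+1)$,
\begin{equation}\label{eq:omega}
\omega(m+1)-\omega(m)=\sum_{a\ge1}\frac{u^a}{a(a+1)}-\frac12\log(1+u)\ge\frac1{6(m+1)^2}.
\end{equation}

Consider simple random sampling with $n\ge3$ and $k\le n$ fixed, and let $N\to\infty$. Then $(D,s_A,D_A)\to(n,k,n-k)$, $r\to(n-k)/n$, and
\begin{equation}\label{eq:srs}
\frac{\pi_A}{\prod_{i\in A}\pi_i}\to\prod_{a=0}^{k-1}\Big(1-\frac an\Big),\qquad
\frac{\Phi(\bpi)}{\prod_{i\in A}\pi_i}\to\Big(\frac{n-k}{n}\Big)^{k-n}e^{-k}.
\end{equation}
The sum in \eqref{eq:hat} vanishes. By \eqref{eq:omega},
\begin{equation}\label{eq:ex1}
\log\frac{\pi_A}{\widehat\pi_A}\to\omega(n)-\omega(n-k)\ge\frac{k}{6(n+1)(n-k+1)},
\end{equation}
whereas $\lim\mathcal E_A\le3k/\{n(n-k+1)\}$.

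Next fix $k\ge1$ and $m\ge3$. Give weight $w$ to the units of $A$ and weight one to $M$ other units, and take $n=M-m$. Let $w\to0$ and then $M\to\infty$. Now $(D,s_A,D_A)\to(m,k,m+k)$, $r\to m/(m+k)$, the sum in \eqref{eq:hat} tends to $-k$, and
\[
\frac{\pi_A}{\prod_{i\in A}\pi_i}\to\prod_{a=1}^{k}\frac{m+1}{m+a},\qquad
\frac{\Phi(\bpi)}{\prod_{i\in A}\pi_i}\to\Big(\frac m{m+k}\Big)^{m+k}e^{k}.
\]
Consequently,
\begin{equation}\label{eq:ex2}
\log\frac{\pi_A}{\widehat\pi_A}\to k\Big\{\log\Big(1+\frac1m\Big)-\frac1m\Big\}+\omega(m)-\omega(m+k)\le-\frac{k}{3m^2},
\end{equation}
whereas $\lim\mathcal E_A\le3k/m^2$. In both families, and for every $k$, the limiting error is thus at least an absolute constant times the limit of $\mathcal E_A$.

\subsection{Proofs of Propositions~\ref{prop:range} and~\ref{prop:var}}\label{sec:props}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
We have $2T_A\le s_A^2\le2T_A+s_A$, so $s_A=o(D^{1/2})$ is equivalent to $T_A=o(D)$. By passing to subsequences, we may assume that $T_A/D\to c\in[0,\infty]$. If $c=\infty$, then $1-T_A/D$ is eventually negative and the approximation in (i) fails. If $c<\infty$, then $s_A=O(D^{1/2})$, and \eqref{eq:exp} gives $\pi_A/\prod_{i\in A}\pi_i\to e^{-c}$. This equals $1-c$ if and only if $c=0$, which proves (i).

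If $s_A=o(D^{2/3})$, then by \eqref{eq:exp},
\[
\frac{T_A}{D+\theta}-\frac{T_A}{D}=O\Big(\frac{s_A^2(1+s_A)}{D^2}\Big)\to0,
\]
which proves (ii). Part (iii) is immediate from Theorem~\ref{thm:uniform}.

For the last assertion we use the two families of Section~\ref{sec:sharp}, taken sufficiently close to their limits. In \eqref{eq:srs}, the logarithmic error of the approximation in (ii) tends to
\[
\sum_{a<k}\Big\{\log\Big(1-\frac an\Big)+\frac an\Big\}\le-\sum_{a<k}\frac{a^2}{2n^2},
\]
which stays away from zero for $k=\lceil n^{2/3}\rceil$. For (iii), take $k=m^2$ in \eqref{eq:ex2} and $k=n$ in \eqref{eq:ex1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Theorem~\ref{thm:bounds}(i) with $B=\{i\}$ gives $(\pi_i\pi_j-\pi_{ij})/\pi_{ij}=q_iq_j/\Lambda$. Here $|\Lambda-D|\le2$, because $v_i+q_i\le1$. Each term of $\widehat V_H$ is thus the corresponding nonnegative term of $\widehat V$ multiplied by a factor $\Lambda/D\in[1-2/D,1+2/D]$. This proves the first inequality, and the second follows from $\E\widehat V=V$. Likewise, by Lemma~\ref{lem:pair}, each term of $V_H$ is the corresponding term of $V$ multiplied by $D_{ij}/D\ge1-5/(4D)$.
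\end{proof}

\end{document}
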